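\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{\bf Attainable distributions of the cumulative quadratic error in the identification of a stable Gaussian autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real Gaussian autoregressive process in continuous time, whose drift parameter ranges over a compact interval of $(-\infty,0)$. By the quadratic strong law, the normalized cumulative prediction error $L_t$ of least squares is equivalent to $\log t$. We determine how far any other estimator can improve the distribution of $L_t$ at levels of order $\log t$. Up to a constant factor, one inequality of Kraft type is necessary and sufficient for a family of probabilities to be guaranteed at these levels. This gives the minimax quantiles of $L_t$ up to a bounded term. At one fixed confidence level, an estimator that knows $t$ can gain $\log\log t+O(1)$ over least squares, and no more. On a fixed interval of confidence levels, only a bounded gain is possible. On a range of levels extending to large deviations, the optimal bound is attained by a self-tuned weighting that does not depend on $t$.

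\begin{center}
{\bf R\'esum\'e}
\end{center}
Pour un processus autor\'egressif gaussien r\'eel \`a temps continu, de param\`etre dans un intervalle compact de $]-\infty,0[$, une in\'egalit\'e de type Kraft caract\'erise, \`a un facteur constant pr\`es, les probabilit\'es qu'un estimateur peut garantir pour son erreur de pr\'ediction cumul\'ee, aux niveaux d'ordre $\log t$. On en d\'eduit les quantiles minimax correspondants \`a un terme born\'e pr\`es.
\end{abstract}

\section{Introduction}

This work asks how much the quadratic strong law of the least squares estimator can be improved by changing the estimator. Let $B$ be a standard real Brownian motion, and let $X$ solve
\begin{equation}\label{model}
dX_s=\theta X_s\,ds+\sigma\,dB_s,\qquad X_0=0,
\end{equation}
with $\theta<0$ and $\sigma>0$. The quadratic variation of $X$ determines $\sigma$, so we divide by it and take $\sigma=1$. Put
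$$\zeta_s=\int_0^sX_u^2\,du,\qquad Y_s=\int_0^sX_u\,dX_u .$$
The least squares estimator is $\widehat\theta_s=Y_s/\zeta_s$. By an \emph{estimator} we mean any process $T=(T_s)$, progressively measurable for the filtration of $X$, with $\int_0^tT_s^2\,d\zeta_s<\infty$ a.s.\ for all $t$. Its \emph{cumulative quadratic error} is
\begin{equation}\label{loss}
L_t(\theta)=\int_0^t(T_s-\theta)^2X_s^2\,ds .
\end{equation}
This is the total squared error made in predicting the drift.

In \cite{CF}, Chaabane and Fathallah obtain for least squares the quadratic strong law $L_t(\theta)/\log t\to1$ a.s. For the companion integral without the factor $X_s^2$, they obtain a central limit theorem with fluctuations of order $\sqrt{\log t}$. They then treat weighted least squares in the same way. Discrete time results on the cumulative error can be found in Wei \cite{Wei} and in Bercu, C\'enac and Fayolle \cite{BCF}. On the side of lower bounds, Rissanen \cite{Ri} showed that the term $\log t$ cannot be reduced in mean outside a null set of parameters. Ploberger and Phillips \cite{PP} proved a bound of this kind in probability. These bounds concern the leading term.

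We describe the distributions of \eqref{loss} that arbitrary estimators can attain, at levels of order $\log t$ and with a bounded error in the level. Let $\Phi$ be the standard normal distribution function, and let $\theta$ range over a compact interval of $(-\infty,0)$.

\medskip
\noindent$\ast$ \emph{A Kraft inequality.} The bounds $\PP_\theta(L_t(\theta)\le n)\ge F_n$, for integers $n$ of order $\log t$, can be guaranteed by one estimator if, and up to the value of the constant only if,
$$\sum_n\Phi\big(\Phi^{-1}(F_n)-\sqrt n\big)\le\frac{\mathrm{const}}{\sqrt t}.$$

\noindent$\ast$ \emph{Minimax quantiles.} Suppose that we require $\sqrt{L_t(\theta)}\le q+z$ with probability at least $\Phi(z)$, for every $z$ in a given set. The smallest possible $q$ is as follows.
\begin{center}
\begin{tabular}{ll}
values of $z$ & smallest $q^2$, up to $O(1)$\\ \hline
one fixed value & $\log t-\log\log t$\\
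a fixed bounded interval & $\log t$\\
$|z|\le\kappa\sqrt{\log t}$, with $0<\kappa<1$ & $\log t+\log\log t$
\end{tabular}
\end{center}
Least squares attains the second line and misses the first. The third is attained by an explicit estimator that does not depend on $t$.

\medskip
Several ideas come from other fields. A single term of the sum above is the Neyman--Pearson quantity that Polyanskiy, Poor and Verd\'u \cite{PPV} use for coding with bounded energy, where it also produces a logarithmic third term. The link between the error of a recursive estimator and transmitted energy goes back to Schalkwijk and Kailath \cite{SK}; Wyner \cite{Wy} studied their scheme under a peak energy constraint. Our lower bound compares a parabolic boundary with its tangent, as is usual in sequential analysis \cite{Le}. Our constructions choose the estimator so that a potential cannot increase. This device comes from on-line learning, where Freund \cite{Fr} used a Gaussian tail as potential. The estimator of Theorem \ref{t4} is a continuous version of the Squint rule of Koolen and van Erven \cite{KE}, with the half-normal mixture of Robbins and Siegmund \cite{RS}. To our knowledge, the inequality summed over levels, its sufficiency, and the resulting formula of Theorem \ref{t2} are new.

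Section 2 contains the statements. The tools are collected in Section 3, and the theorems are proved in Section 4. The longer proofs of lemmas are in the appendix.

\section{Statement of the main results}

We fix $\Theta=[\theta_1,\theta_2]$ with $\theta_1<\theta_2<0$, and write
$$U=\log t,\qquad \Pb=1-\Phi,\qquad \varphi=\Phi'.$$
We use the conventions $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.

\subsection{Case of a known horizon}

Here the estimator may depend on $t$ and on $\Theta$.

\begin{Theo}\label{t1}
Let $0<a<A$, and let $\cN_t$ be the set of integers in $[aU,AU]$. For a family $F=(F_n)_{n\in\cN_t}$ of numbers in $[0,1]$, put
$$\mathcal K(F)=\sum_{n\in\cN_t}\Phi\big(\Phi^{-1}(F_n)-\sqrt n\big).$$
There are positive constants $c_*,C_*,t_0$, depending only on $\Theta,a,A$, such that the following holds for all $t\ge t_0$ and all $F$.
\begin{enumerate}
\item Lower bound. If some estimator satisfies
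$$\frac1{|\Theta|}\int_\Theta\PP_\theta\big(L_t(\theta)\le n\big)\,d\theta\ge F_n\qquad\text{for all } n\in\cN_t,$$
then $\mathcal K(F)\le C_*/\sqrt t$.
\item Construction. If $\mathcal K(F)\le c_*/\sqrt t$, then some estimator satisfies
$$\PP_\theta\big(L_t(\theta)\le n\big)\ge F_n\qquad\text{for all } n\in\cN_t\text{ and all }\theta\in\Theta .$$
\end{enumerate}
\end{Theo}

The gap between $c_*$ and $C_*$ amounts to a bounded shift of the levels, as the next theorem shows. Fix $0<\kappa_1<1$ and $\kappa_2>0$, and put
$$I_t=[-\kappa_1\sqrt U,\ \kappa_2\sqrt U\,].$$
For a nonempty set $\cZ\subset I_t$, we say that an estimator \emph{meets} $(q,\cZ)$ if
$$\PP_\theta\Big(\sqrt{L_t(\theta)}\le q+z\Big)\ge\Phi(z)\qquad\text{for all } z\in\cZ,\ \theta\in\Theta .$$
Let $q_t(\cZ)$ be the infimum of the $q$ for which such an estimator exists. Let $N_t(\cZ)$ be the number of intervals $[j/\sqrt U,(j+1)/\sqrt U)$, $j\in\mathbb Z$, that intersect $\cZ$.

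\begin{Theo}\label{t2}
As $t\to\infty$, uniformly over the nonempty sets $\cZ\subset I_t$,
\begin{equation}\label{cover}
q_t(\cZ)^2=\log t-\log\log t+2\log N_t(\cZ)+O(1).
\end{equation}
In particular, we have the following results.
\begin{enumerate}
\item One confidence level. Uniformly in $z\in I_t$, the minimax quantile of order $\Phi(z)$ of $L_t$, which is $(q_t(\{z\})+z)^2$, equals
$$\Big(\sqrt{\log t-\log\log t}+z\Big)^2+O(1).$$
Thus the minimax median is $\log t-\log\log t+O(1)$.
\item An interval of levels. For fixed $z_1<z_2$,
$$q_t([z_1,z_2])^2=\log t+O(1).$$
\item The whole range. $q_t(I_t)^2=\log t+\log\log t+O(1)$.
\item Rarity of large gains. For large $t$, any estimator and any $x\in[0,U]$, the set of $z\in I_t$ for which the estimator meets $(\sqrt{U-x},\{z\})$ has outer Lebesgue measure at most $Ce^{-x/2}$. Here $C$ depends only on $\Theta,\kappa_1,\kappa_2$.
\end{enumerate}
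\end{Theo}

\subsection{Case of an unknown horizon}

The values in items 2 and 3 can be attained without knowing $t$. For least squares the integral \eqref{loss} diverges at $0$, so we start this estimator when $\zeta$ reaches $1$.

\begin{Theo}\label{t3}
Let $T_s=\widehat\theta_s\one_{\{\zeta_s\ge1\}}$, and let $\cZ$ be a fixed nonempty bounded set. There is a constant $C$ such that, for large $t$, this estimator meets $(\sqrt{U+C},\cZ)$ and does not meet $(\sqrt{U-C},\cZ)$.
\end{Theo}

So least squares is optimal up to $O(1)$ on every fixed interval of levels. Yet each of its fixed quantiles exceeds the minimax one by $\log\log t+O(1)$.

For the whole range $I_t$ we use the function
\begin{equation}\label{Gamma}
\Gamma(v,x)=2\int_0^\infty e^{\eta x-\eta^2v/2}\varphi(\eta)\,d\eta
=\frac{2\,e^{x^2/(2(1+v))}}{\sqrt{1+v}}\,\Phi\Big(\frac x{\sqrt{1+v}}\Big),\quad v>-1 .
\end{equation}
Put $J_s=1+\zeta_s$, and associate with $T$ the observable processes
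\begin{gather*}
\bar T_s=\frac1{J_s}\int_0^sT_u\,d\zeta_u,\qquad
V_s=\bar T_s^2+\int_0^s(T_u-\bar T_s)^2X_u^2\,du,\\
\bar R_s=\int_0^s(\bar T_s-T_u)(dY_u-T_u\,d\zeta_u),
\end{gather*}
where $\bar T_s$ is taken outside the stochastic integral by linearity. Consider the equation
\begin{equation}\label{self}
T_s=\bar T_s+g_s\Big(\frac{Y_s}{J_s}-\bar T_s\Big),\qquad
g_s=\frac{\Gamma}{\partial_x\Gamma}(V_s,\bar R_s).
\end{equation}
If $g_s$ were a constant $g>0$, its solution would be the weighted least squares estimator
$$\Big(\frac1g+\int_0^s\omega_uX_u^2\,du\Big)^{-1}\int_0^s\omega_uX_u\,dX_u,\qquad \omega_u=J_u^{\,g-1}.$$
In \eqref{self} the exponent is retuned with the help of $V_s$. This is the analogue for $T$ of the statistic from which \cite{CF} estimates $\sigma^2$.

\begin{Theo}\label{t4}
Equation \eqref{self} has a unique solution on $[0,\infty)$. This estimator has the following properties.
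\begin{enumerate}
\item For all $\theta<0$ and $t,\ell,j>0$, with $m=1+\theta^2+\ell$,
$$\PP_\theta\big(L_t(\theta)>\ell,\ \zeta_t\le j\big)\le
\Phi\bigg(\sqrt{\frac m\ell\log\big(m(1+j)\big)}-\sqrt\ell\bigg).$$
\item There is a constant $C$, depending only on $\Theta,\kappa_1,\kappa_2$, such that it meets $(\sqrt{U+\log U+C},\,I_t)$ for all large $t$.
\end{enumerate}
\end{Theo}

\section{The tools of the proofs}

From now on $t$ is large. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Theta,a,A$, and never on the estimator. We write $\asymp$ for equality up to such constants, and put $\Theta'=[\theta_1-1,\theta_2+1]$.

\begin{lemm}\label{l1}
Let $c_1=1/(4|\theta_1|)$, $c_2=1/|\theta_2|$ and $D=\{c_1t\le\zeta_t\le c_2t\}$. Then $\PP_\theta(D^c)\le Ce^{-ct}$ for all $\theta\in\Theta$.
\end{lemm}

Given an estimator $T$, we introduce, for every real $\theta$,
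$$\nu_s=Y_s-\int_0^sT_u\,d\zeta_u,\qquad R_s(\theta)=\int_0^s(\theta-T_u)\,d\nu_u .$$
Their quadratic variations are $\zeta_s$ and $L_s(\theta)$. With $S^{(1)}=\int T\,d\zeta$, $S^{(2)}=\int T^2d\zeta$ and $S^{(3)}=\int T\,d\nu$, we have
\begin{equation}\label{state}
\nu=Y-S^{(1)},\qquad L(\theta)=\theta^2\zeta-2\theta S^{(1)}+S^{(2)},\qquad R(\theta)=\theta\nu-S^{(3)} .
\end{equation}

Let $\mathcal F_t$ be generated by the observations up to time $t$. On $\mathcal F_t$, the law $\PP_\theta$ has density $\exp(\theta Y_t-\theta^2\zeta_t/2)$ with respect to the Wiener measure $\PP_0$ (see \cite[Chapter 7]{LS}). When $S^{(2)}_t$ is bounded, Novikov's criterion allows us to define a probability $\QQ$ by
$$\frac{d\QQ}{d\PP_0}=\exp\Big(\int_0^tT\,dY-\frac12S_t^{(2)}\Big).$$
It does not depend on $\theta$. Under $\QQ$ the process $\nu$ is a local martingale, and
\begin{equation}\label{density}
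\frac{d\PP_\theta}{d\QQ}=\exp\big(R_t(\theta)-L_t(\theta)/2\big)\qquad\text{on }\mathcal F_t .
\end{equation}

We enlarge the space by a process $B'$ independent of $X$. It is a standard Brownian motion under $\QQ$, and a Brownian motion with drift $1$ under each $\PP_\theta$. Define $W^\theta$ by
$$W^\theta_{L_s(\theta)}=R_s(\theta)\quad(s\le t),\qquad W^\theta_{L_t(\theta)+u}=R_t(\theta)+B'_u\quad(u\ge0).$$

\begin{lemm}\label{l2}
Under $\PP_\theta$, the process $(W^\theta_v-v)_{v\ge0}$ is a standard Brownian motion. If $S_t^{(2)}$ is bounded, then $W^\theta$ is a standard Brownian motion under $\QQ$, for every real $\theta$.
\end{lemm}

This is the Dambis--Dubins--Schwarz theorem for a stopped local martingale \cite[Theorem V.1.7]{RY}. Under $\PP_\theta$ it is applied to $R(\theta)-L(\theta)=\int(\theta-T)X\,dB$, and under $\QQ$ to $R(\theta)$.

We call a pair $(\ell,q)$ \emph{regular} if $aU\le\ell\le AU$ and $\frac12\sqrt U\le q\le2\sqrt U$. For such a pair we put
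$$\eta=\frac q{\sqrt\ell},\qquad b=q\sqrt\ell=\eta\ell,\qquad z=\sqrt\ell-q,\qquad\Delta=\frac{\varphi(z)}{\sqrt\ell}.$$
Then $\eta_0\le\eta\le\eta_1$, where $\eta_0=1/(2\sqrt A)$ and $\eta_1=2/\sqrt a$. We also fix
$$\rho=\min(1,\eta_0/2),\qquad c_0=e^{-\eta_1-2}.$$
Under $\PP_\theta$, the variable $W^\theta_\ell-b$ is positive with probability $\Phi(z)$, and it has density
\begin{equation}\label{f}
f(x)=\Delta\exp\Big((1-\eta)x-\frac{x^2}{2\ell}\Big).
\end{equation}
Since $f\ge c_0\Delta$ on $[-1,1]$,
\begin{equation}\label{margin}
\PP_\theta(W^\theta_\ell>b+1)\le\Phi(z)-c_0\Delta,\qquad
\PP_\theta(W^\theta_\ell\ge b-1)\ge\Phi(z)+c_0\Delta .
\end{equation}
Moreover $|z|\le C\sqrt U$, so $\Delta\ge t^{-C}$. By Lemma \ref{l1}, for large $t$ and all regular pairs,
\begin{equation}\label{negl}
\max\Big(e^{-t},\ \sup_{\theta\in\Theta}\PP_\theta(D^c)\Big)\le c_0\Delta/4 .
\end{equation}

The line $v\mapsto\eta(\ell+v)/2$ is tangent to $v\mapsto q\sqrt v$ at the point $(\ell,b)$. Let
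$$\lambda(\theta)=R_t(\theta)-\frac\eta2\big(\ell+L_t(\theta)\big)$$
be the height of the point $(L_t(\theta),R_t(\theta))$ above this line, and put
$$\Psi(\theta)=\one_{\{L_t(\theta)\le\ell\}}\;e^{-\rho^2(\ell-L_t(\theta))/2}\,\min\big(1,e^{\rho\lambda(\theta)}\big).$$
The next lemma says that, to reach probability $\Phi(z)$ at level $\ell$, an estimator must spend a $\QQ$-mass of order $\Pb(q)$ on paths for which $L_t(\theta)$ is close to $\ell$. This localization will allow us to add the costs of different levels.

\begin{lemm}\label{l3}
Suppose that $S_t^{(2)}$ is bounded, and let $(\ell,q)$ be regular.

\smallskip
\noindent i) For all $\theta\in\Theta$,
$$\PP_\theta\big(L_t(\theta)\le\ell\big)\le\Phi(z)-\frac{c_0}2\Delta+C\Delta\,\frac{\EE_\QQ[\Psi(\theta)\one_D]}{\Pb(q)} .$$
ii) For all real $\theta$ and all $j,r\ge0$,
$$\QQ\big(\lambda(\theta)\ge j,\ \ell-r\le L_t(\theta)\le\ell\big)\le C(1+r)\,e^{-\eta_0j}\,\Pb(q).$$
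\end{lemm}

The construction uses a potential. For $u>0$ and a standard normal variable $\xi$, let
$$k(u,x)=\EE\Big[e^{\rho(x+\sqrt u\,\xi)}\one_{\{x+\sqrt u\,\xi>0\}}\Big]
=e^{\rho x+\rho^2u/2}\,\Phi\Big(\frac{x+\rho u}{\sqrt u}\Big).$$
Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Given regular pairs $(n,q_n)$, $n\in\cN_t$, put $b_n=q_n\sqrt n$ and
\begin{equation}\label{h}
h(v,x)=\frac1t\,e^{\rho x-\rho^2v/2}+\sum_{n\in\cN_t}\psi(v-n)\,k(n+3-v,\,x-b_n).
\end{equation}
A term with $v\ge n+2$ is understood to be zero.

\begin{lemm}\label{l4}
The function $h$ is smooth and positive on $\RR^2$, and it satisfies:

\smallskip
\noindent$P_1)$ $\partial_xh\ge\rho h$.

\noindent$P_2)$ $\partial_vh+\frac12\partial_x^2h\le0$.

\noindent$P_3)$ $h(v,x)\ge\Phi(-2)$ if $v\le n+1$ and $x\ge b_n-2$ for some $n\in\cN_t$.

\noindent$P_4)$ $h(0,0)\le t^{-1}+C\sum_n\Pb(q_n)$.
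\end{lemm}

Lemmas \ref{l1}, \ref{l3} and \ref{l4} are proved in the appendix.

\section{Proof of the main results}

\subsection*{Proof of Theorem \ref{t1}}

Put $q_n=\sqrt n-\Phi^{-1}(F_n)\in[-\infty,\infty]$. Then $F_n=\Phi(\sqrt n-q_n)$ and $\mathcal K(F)=\sum_n\Pb(q_n)$.

\medskip
\noindent{\bf 1. Lower bound.}

\smallskip
\noindent i) \emph{Reduction.} Replace $T$ by $0$ after the time at which $S^{(2)}$ reaches a threshold $M$. By dominated convergence, we can choose $M$ so large that the averaged probabilities in the statement all change by at most $e^{-t}$. We work with this truncated estimator, for which $\QQ$ is defined.

The indices with $q_n>2\sqrt U$ contribute at most $AUt^{-2}$ to $\mathcal K(F)$. Fix any other index $n$, and put
$$\ell=n,\qquad q=\max\big(q_n,\tfrac12\sqrt U\big).$$
This pair is regular, and $F_n\ge\Phi(z)$. Average Lemma \ref{l3} i) over $\Theta$ and use \eqref{negl}. This gives
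\begin{equation}\label{start}
\Pb(q)\le C_1\,\EE_\QQ\Big[\one_D\int_\Theta\Psi(\theta)\,d\theta\Big],
\end{equation}
where $C_1$ depends only on $\Theta,a,A$.

On $D$, introduce
$$\theta^\circ=\frac{S_t^{(1)}}{\zeta_t},\qquad L^\circ=L_t(\theta^\circ),\qquad w=\frac{\nu_t}{\sqrt{\zeta_t}},\qquad y=y(\theta)=\sqrt{\zeta_t}\,(\theta-\theta^\circ).$$
None of these depends on $n$. By \eqref{state},
\begin{equation}\label{parab}
L_t(\theta)=L^\circ+y^2,\qquad\lambda(\theta)=\lambda(\theta^\circ)+wy-\eta y^2/2 .
\end{equation}
Stopping $\nu$ when $\zeta$ exceeds $c_2t$ gives $\EE_\QQ[\nu_t^2\one_D]\le c_2t$. Hence
\begin{equation}\label{w}
\EE_\QQ\big[|w|\one_D\big]\le\sqrt{c_2/c_1}.
\end{equation}

Let $\varepsilon=\eta_0/8$. Let $K\ge\max(2,16/\eta_0)$ be an integer, to be fixed below. Call $\theta\in\Theta$ \emph{exceptional} if
\begin{equation}\label{exc}
|y|\ge K(1+|w|),\qquad0\le n-L_t(\theta)\le y^2,\qquad\lambda(\theta)\ge-\varepsilon y^2 .
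\end{equation}

\noindent ii) \emph{The exceptional parameters.} For an integer $i\ge K$, let $E_i$ be the random set of exceptional $\theta$ with $i\le|y|<i+1$. Its Lebesgue measure is at most $2/\sqrt{\zeta_t}$.

Suppose that $E_i$ contains a point $\theta$. Take any $\theta'$ for which $y'=y(\theta')$ lies in $[-1,1]$. By \eqref{parab} and \eqref{exc},
$$\lambda(\theta')-\lambda(\theta)\ge\frac{\eta_0}2(y^2-1)-|w|(|y|+1)\ge\Big(\frac{3\eta_0}8-\frac2K\Big)y^2\ge2\varepsilon y^2 .$$
Since $L_t(\theta')=L_t(\theta)-y^2+y'^2$, it follows that
\begin{equation}\label{prime}
\lambda(\theta')\ge\varepsilon i^2,\qquad n-2(i+1)^2\le L_t(\theta')\le n .
\end{equation}
Also $y^2\le n\le AU$. Thus $|\theta'-\theta|\le(\sqrt{AU}+1)/\sqrt{c_1t}\le1$, and $\theta'\in\Theta'$.

These points $\theta'$ fill an interval of length $2/\sqrt{\zeta_t}$. So on $D$ the measure of $E_i$ is at most that of the set of $\theta'\in\Theta'$ satisfying \eqref{prime}. Fubini's theorem and Lemma \ref{l3} ii) give
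$$\EE_\QQ\Big[\one_D\sum_{i\ge K}|E_i|\Big]\le C\,\Pb(q)\sum_{i\ge K}i^2e^{-\eta_0\varepsilon i^2},$$
with $C$ independent of $K$. We fix $K$ so that the right side is at most $\Pb(q)/(2C_1)$. As $\Psi\le1$, the exceptional parameters then contribute at most $\Pb(q)/2$ to the right side of \eqref{start}.

\smallskip
\noindent iii) \emph{The other parameters.} Put $\gamma=\min(\rho^2/4,\rho\varepsilon)$ and
$$\chi(y)=\one_{\{|y|<K(1+|w|)\}}+e^{-\gamma y^2}.$$
Suppose that $\theta$ is not exceptional and that $L_t(\theta)\le n$. Then $|y|<K(1+|w|)$, or $n-L_t(\theta)>y^2$, or $\lambda(\theta)<-\varepsilon y^2$. In each case
$$\Psi(\theta)\le e^{-\gamma(n-L_t(\theta))}\chi(y).$$
We change the variable from $\theta$ to $y$ in \eqref{start}, and use $\zeta_t\ge c_1t$. Together with ii), this yields
\begin{equation}\label{G}
\Pb(q)\le\frac{C\,G_n}{\sqrt t},\qquad
G_n=\EE_\QQ\Big[\one_D\int_\RR\one_{\{L^\circ+y^2\le n\}}\,e^{-\gamma(n-L^\circ-y^2)}\chi(y)\,dy\Big].
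\end{equation}
The function $\chi$ does not depend on $n$. Summing the geometric series and using \eqref{w}, we obtain
$$\sum_nG_n\le\frac1{1-e^{-\gamma}}\,\EE_\QQ\Big[\one_D\Big(2K(1+|w|)+\sqrt{\pi/\gamma}\Big)\Big]\le C .$$
In particular $\Pb(q)\le C/\sqrt t$. For large $t$ this excludes $q=\frac12\sqrt U$, because $\Pb(\frac12\sqrt U)\ge t^{-1/4}$. Hence $q=q_n$. Summing \eqref{G} over $n$ proves the first assertion.

\medskip
\noindent{\bf 2. Construction.}

\smallskip
\noindent i) \emph{Definition of the estimator.} Let $c_*\le1$, to be fixed below, and suppose that $\mathcal K(F)\le c_*/\sqrt t$. For large $t$ this forces $q_n\ge\frac12\sqrt U$. We replace $q_n$ by $\min(q_n,2\sqrt U)$, which can only increase $F_n$. All pairs $(n,q_n)$ are now regular, and $\sum_n\Pb(q_n)\le c_*/\sqrt t+AUt^{-2}$.

With $h$ given by \eqref{h}, put
$$H_s=\int_{\Theta'}h\big(L_s(\vartheta),R_s(\vartheta)\big)\,d\vartheta,\qquad\mu_s=\frac1{\sqrt t}\tanh\frac{\nu_s}{\sqrt t}.$$
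We define the estimator by
\begin{equation}\label{T}
T_s=\frac{\int_{\Theta'}\vartheta\,\partial_xh\big(L_s(\vartheta),R_s(\vartheta)\big)\,d\vartheta+\mu_sH_s}
{\int_{\Theta'}\partial_xh\big(L_s(\vartheta),R_s(\vartheta)\big)\,d\vartheta}.
\end{equation}
By \eqref{state}, the right side is a smooth function of $(\zeta,Y,S^{(1)},S^{(2)},S^{(3)})$ at time $s$. By $P_1$, it is bounded by $\max_{\Theta'}|\vartheta|+1/(\rho\sqrt t)$. Therefore the system
\begin{equation}\label{sde}
dS^{(1)}=T\,d\zeta,\qquad dS^{(2)}=T^2d\zeta,\qquad dS^{(3)}=T\,dY-T^2d\zeta,
\end{equation}
driven by the continuous semimartingales $\zeta$ and $Y$, has bounded and locally Lipschitz coefficients. It has a unique strong solution starting from $0$, and this solution does not explode. The laws $\PP_\theta$ are equivalent on $\mathcal F_t$, so the same functional of $X$ solves it for all $\theta$.

\smallskip
\noindent ii) \emph{A pathwise inequality.} Definition \eqref{T} means that
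$$\int_{\Theta'}(\vartheta-T_s)\,\partial_xh\,d\vartheta=-\mu_sH_s .$$
It\^o's formula then gives
$$dH_s=-\mu_sH_s\,d\nu_s+\Big(\int_{\Theta'}(\vartheta-T_s)^2\big(\partial_vh+\tfrac12\partial_x^2h\big)\,d\vartheta\Big)d\zeta_s .$$
By $P_2$ and It\^o's formula for the logarithm, the process $\log H_s+\int_0^s\mu\,d\nu$ is nonincreasing. On the other hand,
$$d\log\cosh\frac{\nu_s}{\sqrt t}=\mu_s\,d\nu_s+\frac12\Big(\frac1t-\mu_s^2\Big)d\zeta_s .$$
So $H_s\cosh(\nu_s/\sqrt t)\,e^{-\zeta_s/(2t)}$ is nonincreasing. By $P_4$, on $D$ and for all $s\le t$,
\begin{equation}\label{up}
H_s\cosh\frac{\nu_s}{\sqrt t}\le e^{c_2/2}\,|\Theta'|\,h(0,0)\le C_2\Big(\frac{c_*}{\sqrt t}+\frac1t\Big),
\end{equation}
where $C_2$ does not depend on $c_*$.

\smallskip
\noindent iii) \emph{Conclusion.} Fix $\theta\in\Theta$ and $n\in\cN_t$. Suppose that $D$ occurs, that $W^\theta_n\ge b_n-1$, and that $L_t(\theta)>n$. Then there is a time $s<t$ with $L_s(\theta)=n$ and $R_s(\theta)\ge b_n-1$. Put
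$$\delta=\frac1{\sqrt{c_2t}+|\nu_s|}\le1 .$$
Let $|u|\le\delta$, with the sign of $u$ such that $u\,\partial_\theta L_s(\theta)\le0$. By \eqref{state},
$$L_s(\theta+u)\le n+u^2\zeta_s\le n+1,\qquad R_s(\theta+u)\ge b_n-1-|u\nu_s|\ge b_n-2 .$$
Hence $H_s\ge\Phi(-2)\,\delta$, by $P_3$. Since $\cosh x\ge\max(1,|x|)$,
$$H_s\cosh\frac{\nu_s}{\sqrt t}\ge\frac{\Phi(-2)}{(1+\sqrt{c_2})\sqrt t}.$$
We fix $c_*$ so small that this contradicts \eqref{up} for large $t$. Then $L_t(\theta)\le n$ a.s.\ on $D\cap\{W^\theta_n\ge b_n-1\}$. By \eqref{margin} and \eqref{negl},
$$\PP_\theta\big(L_t(\theta)\le n\big)\ge\Phi(\sqrt n-q_n)+c_0\Delta-\PP_\theta(D^c)\ge F_n .$$
This proves the second assertion.

\subsection*{Proof of Theorem \ref{t2}}

We apply Theorem \ref{t1} with $a=(1-\kappa_1)^2/2$ and $A=2(1+\kappa_2)^2$.

Let $|q-\sqrt U|\le1$, and put $\ell_z=(q+z)^2$. For large $t$, the map $z\mapsto\ell_z$ sends $I_t$ into $[aU+1,AU-1]$, and its derivative there is of order $\sqrt U$. So, as $z$ ranges over $\cZ$, each of $\lfloor\ell_z\rfloor$ and $\lceil\ell_z\rceil$ takes a number of values of order $N_t(\cZ)$. Moreover, Mills' ratio gives
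\begin{equation}\label{mills}
\Pb\big(q+O(U^{-1/2})\big)\asymp\Pb(q)\asymp U^{-1/2}e^{-q^2/2}.
\end{equation}

Suppose first that an estimator meets $(q,\cZ)$. Let $F_n$ be its averaged probability at level $n$. For $z\in\cZ$ and $n=\lceil\ell_z\rceil$, we have $F_n\ge\Phi(z)$ and $\sqrt n-z=q+O(U^{-1/2})$. Thus $\mathcal K(F)\ge cN_t(\cZ)\Pb(q)$. The first part of Theorem \ref{t1} yields
\begin{equation}\label{nec}
\sqrt t\,N_t(\cZ)\,\Pb(q)\le C .
\end{equation}

Conversely, put $F_n=\Phi(\sqrt{n+1}-q)$ if $n=\lfloor\ell_z\rfloor$ for some $z\in\cZ$, and $F_n=0$ otherwise. Then $F_{\lfloor\ell_z\rfloor}\ge\Phi(z)$ for all $z\in\cZ$. By \eqref{mills}, $\mathcal K(F)\le CN_t(\cZ)\Pb(q)$. By the second part of Theorem \ref{t1}, some estimator meets $(q,\cZ)$ as soon as
\begin{equation}\label{suf}
\sqrt t\,N_t(\cZ)\,\Pb(q)\le c .
\end{equation}

Now take $q>0$ with $q^2=U-\log U+2\log N_t(\cZ)+x$, where $x$ is a fixed real number. Since $1\le N_t(\cZ)\le CU$, we have $|q-\sqrt U|\le1$ for large $t$. By \eqref{mills},
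$$\sqrt t\,N_t(\cZ)\,\Pb(q)\asymp e^{-x/2}.$$
So, for a large constant $x_0$, condition \eqref{suf} holds at $x=x_0$ and condition \eqref{nec} fails at $x=-x_0$. An estimator that meets $(q,\cZ)$ also meets $(q',\cZ)$ for $q'>q$. This proves \eqref{cover}, and shows that $q_t(\cZ)>0$.

Items 1, 2 and 3 correspond to $N_t=1$, $N_t\asymp\sqrt U$ (with constants depending on $z_1,z_2$) and $N_t\asymp U$. In item 1, an error $O(1)$ in $q^2$ is an error $O(U^{-1/2})$ in $q$, and hence an error $O(1)$ in $(q+z)^2$.

For item 4, let $\cZ$ be the set in question, which we may assume nonempty. Then $q_t(\cZ)^2\le U-x$, so \eqref{cover} gives $N_t(\cZ)\le C\sqrt U\,e^{-x/2}$. The outer measure of $\cZ$ is at most $N_t(\cZ)/\sqrt U$, and the result follows.

\subsection*{Proof of Theorem \ref{t3}}

Write $\int_0^sX\,dB=\beta(\zeta_s)$, where $\beta$ is a Brownian motion. Then $\widehat\theta_s-\theta=\beta(\zeta_s)/\zeta_s$. The process $Z_v=e^{-v/2}\beta(e^v)$ is stationary and Gaussian, with covariance $e^{-|v-v'|/2}$. Put $\mathcal E_u=\int_0^uZ_v^2\,dv$. On $D$, a change of variable gives
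$$L_t(\theta)=\theta^2+\mathcal E_{\log\zeta_t},\qquad\text{hence}\qquad
\mathcal E_{U-C}\le L_t(\theta)-\theta^2\le\mathcal E_{U+C}.$$

By the Karhunen--Lo\`eve expansion, $\mathcal E_u=\sum_i\alpha_i\xi_i^2$, with independent standard normal variables $\xi_i$. The eigenvalues satisfy $0\le\alpha_i\le\int_\RR e^{-|v|/2}dv=4$. The mean of $\mathcal E_u$ is $u$, and its variance is
$$2\sum_i\alpha_i^2=2\int_0^u\!\!\int_0^ue^{-|v-v'|}\,dv\,dv'=4u+O(1).$$
The Lyapunov ratio $\sum\alpha_i^3/(\sum\alpha_i^2)^{3/2}$ is therefore $O(u^{-1/2})$. The Berry--Esseen theorem and Lemma \ref{l1} give
$$\sup_{\theta\in\Theta}\ \sup_{r\in\RR}\Big|\PP_\theta\big(L_t(\theta)\le U+2r\sqrt U\big)-\Phi(r)\Big|\le\frac C{\sqrt U}.$$
For fixed $x$, uniformly in $z\in\cZ$,
$$\big(\sqrt{U+x}+z\big)^2=U+2\sqrt U\Big(z+\frac{x+z^2+o(1)}{2\sqrt U}\Big).$$
Since $\varphi$ is bounded below near $\cZ$, both assertions follow on taking $x=\pm x_0$ with $x_0$ large.

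\subsection*{Proof of Theorem \ref{t4}}

In the notation of \eqref{state},
$$\bar T=\frac{S^{(1)}}J,\qquad V=S^{(2)}-J\bar T^2,\qquad\bar R=\bar T\nu-S^{(3)},$$
and \eqref{self} reads $T=\bar T+g\nu/J$. So the system \eqref{sde} has smooth coefficients on the open set $\{V>-1\}$. It has a unique maximal strong solution, along which $V\ge0$ by the definition of $V$.

\smallskip
\noindent i) \emph{A conservation law.} Before any explosion,
$$d\bar T=\frac{g\nu}{J^2}\,d\zeta,\qquad
d\bar R=g\Big(\frac{\nu^2}{J^2}\,d\zeta-\frac\nu J\,d\nu\Big),\qquad
dV=\frac{g^2\nu^2}{J^2}\,d\zeta=d\langle\bar R\rangle .$$
We have $\partial_v\Gamma+\frac12\partial_x^2\Gamma=0$ and $g\,\partial_x\Gamma=\Gamma$. It\^o's formula therefore gives
$$d\log\Gamma(V,\bar R)=\frac{\nu^2}{2J^2}\,d\zeta-\frac\nu J\,d\nu=d\Big(\frac12\log J-\frac{\nu^2}{2J}\Big).$$
As $\Gamma(0,0)=1$,
\begin{equation}\label{cons}
\Gamma(V_s,\bar R_s)=\sqrt{J_s}\;e^{-\nu_s^2/(2J_s)} .
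\end{equation}

\noindent ii) \emph{There is no explosion.} We argue along one path, on a bounded time interval. Since $d\bar T=g\,(Y/J-\bar T)\,d\zeta/J$ with $g>0$, we have $|\bar T_s|\le\sup_{u\le s}|Y_u/J_u|$. So $\nu=Y-J\bar T$ is bounded. By \eqref{cons}, $\Gamma(V,\bar R)$ is bounded away from $0$.

We now bound $g$. If $x\le0$, splitting the integral in \eqref{Gamma} at $\eta=\Gamma/2$ gives $\Gamma\le\Gamma/2+2\partial_x\Gamma/\Gamma$. Thus $\Gamma/\partial_x\Gamma\le4/\Gamma$. If $x\ge0$, the convexity of $\log\Gamma$ in $x$ shows that $\Gamma/\partial_x\Gamma$ is at most its value at $x=0$, which is $\sqrt{\pi(1+v)/2}$.

Hence $g^2/(1+V)$ is bounded. By Gronwall's lemma $V$ is bounded, and then so is $T$. The integrals in \eqref{sde} therefore have finite limits at any finite time, and the solution is global.

\smallskip
\noindent iii) \emph{First assertion.} By \eqref{state},
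$$L(\theta)+\theta^2=V+J(\theta-\bar T)^2,\qquad R(\theta)=\bar R+\nu(\theta-\bar T).$$
So, for every $\eta>0$,
$$\eta R(\theta)-\frac{\eta^2}2\big(L(\theta)+\theta^2\big)\le\eta\bar R-\frac{\eta^2}2V+\frac{\nu^2}{2J}.$$
We exponentiate, integrate against $2\varphi(\eta)\,d\eta$, and use \eqref{cons}. This gives
$$\Gamma\big(L_s(\theta)+\theta^2,R_s(\theta)\big)\le\sqrt{J_s}.$$
Suppose that $L_t(\theta)>\ell$ and $\zeta_t\le j$. At a time $s<t$ with $L_s(\theta)=\ell$, we obtain $\Gamma(m-1,W^\theta_\ell)\le\sqrt{1+j}$. For $x\ge0$ we have $\Gamma(m-1,x)\ge m^{-1/2}e^{x^2/(2m)}$. Consequently
$$W^\theta_\ell\le\sqrt{m\log\big(m(1+j)\big)} .$$
Under $\PP_\theta$, the variable $W^\theta_\ell$ is normal with mean $\ell$ and variance $\ell$. The first assertion follows.

\smallskip
\noindent iv) \emph{Second assertion.} Take $j=c_2t$, and take $a,A$ as in the proof of Theorem \ref{t2}. There is a constant $C_3$ such that, for $\theta\in\Theta$ and $\ell\in[aU,AU]$,
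$$\frac m\ell\log\big(m(1+j)\big)\le U+\log U+C_3 .$$
Let $q=\sqrt{U+\log U+C_3+1}$, $z\in I_t$ and $\ell=(q+z)^2$. The first assertion and Lemma \ref{l1} give
$$\PP_\theta\big(L_t(\theta)>\ell\big)\le\Phi\Big(-z-\frac1{2q}\Big)+Ce^{-ct}.$$
For $z\in I_t$ we have $\Phi(-z)-\Phi(-z-1/(2q))\ge t^{-C}$. So the right side is at most $\Phi(-z)$ for large $t$, which completes the proof.

\section{Appendix}

\subsection*{Proof of Lemma \ref{l1}}

The covariance of $X_u$ and $X_v$ is
$$\frac{e^{\theta|u-v|}-e^{\theta(u+v)}}{2|\theta|}.$$
It lies between $0$ and $e^{\theta|u-v|}/(2|\theta|)$. So the covariance operator on $L^2[0,t]$ has norm at most $\theta^{-2}$. Thus $\zeta_t=\sum_i\alpha_i\xi_i^2$, with independent standard normal variables $\xi_i$ and
$$0\le\alpha_i\le\theta_2^{-2},\qquad\sum_i\alpha_i=\EE_\theta\zeta_t=\frac t{2|\theta|}+O(1).$$
For $|x|\le1/4$ we have $\log\EE\,e^{x(\xi^2-1)}\le2x^2$. Hence
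$$\log\EE_\theta\,e^{x(\zeta_t-\EE_\theta\zeta_t)}\le Cx^2t\qquad\text{for }|x|\le\theta_2^2/4 .$$
On $D^c$ we have $|\zeta_t-\EE_\theta\zeta_t|\ge ct$ for large $t$. Chernoff's inequality gives the result.

\subsection*{Proof of Lemma \ref{l3}}

We drop $\theta$ and $t$ from the notation, and put $\Lambda_v=W_v-\eta(\ell+v)/2$. Thus $\lambda=\Lambda_L$.

\medskip
\noindent{\bf Proof of i).} Let $r_0\ge1$. Under $\PP_\theta$, given $W_\ell=b+x$ with $x\le1$, the process $(\Lambda_v)_{v\le\ell}$ is a Brownian bridge from $-\eta\ell/2$ to $x$. It reaches $r_0$ with probability
$$\exp\Big(-\frac{2(r_0+\eta\ell/2)(r_0-x)}\ell\Big)\le e^{-\eta(r_0-x)} .$$
By \eqref{f}, if the constant $r_0$ is large enough,
\begin{equation}\label{bridge}
\PP_\theta\Big(W_\ell\le b+1,\ \max_{v\le\ell}\Lambda_v\ge r_0\Big)\le\Delta\,e^{-\eta r_0}\int_{-\infty}^1e^x\,dx\le\frac{c_0}4\Delta .
\end{equation}
Let $E=D\cap\{L\le\ell,\ \lambda<r_0\}$, which belongs to $\mathcal F_t$. From \eqref{margin}, \eqref{negl} and \eqref{bridge} we get
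\begin{equation}\label{split}
\PP_\theta(L\le\ell)\le\Phi(z)-\frac{c_0}2\Delta+\PP_\theta\big(E\cap\{W_\ell\le b+1\}\big).
\end{equation}

On $E$, put $u=\ell-L\ge0$. Given $\mathcal F_t$, the variable $W_\ell-R=B'_u$ is normal with mean $u$ and variance $u$. Chernoff's inequality with parameter $1-\rho\ge0$ gives
$$\PP_\theta(W_\ell\le b+1\mid\mathcal F_t)\le\exp\Big((1-\rho)(b+1-R-u)+\frac{(1-\rho)^2u}2\Big).$$
We multiply this by the density \eqref{density}. Since $R-b=\lambda-\eta u/2$, the exponent of the product is
$$b-\frac\ell2+(1-\rho)+\rho\lambda-\frac{\rho(\eta-\rho)}2\,u .$$
Now $\eta-\rho\ge\rho$, and $e^{\rho\lambda}\le e^{r_0}\min(1,e^{\rho\lambda})$ on $E$. Therefore
$$\PP_\theta\big(E\cap\{W_\ell\le b+1\}\big)\le e^{1+r_0}\,e^{b-\ell/2}\,\EE_\QQ[\Psi\one_D].$$
Finally, $\Pb(q)\le\varphi(q)/q$ gives
$$e^{b-\ell/2}=\frac{\varphi(z)}{\varphi(q)}\le\frac\Delta{\eta_0\Pb(q)} .$$
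Inserting these bounds in \eqref{split} proves i).

\medskip
\noindent{\bf Proof of ii).} Under $\QQ$, the process $W$ is a standard Brownian motion. For every $v>0$,
$$\QQ(\Lambda_v\ge j)=\Pb\Big(\frac{j+\eta\ell/2}{\sqrt v}+\frac{\eta\sqrt v}2\Big)
\le\Pb\big(\sqrt{q^2+2\eta j}\big)\le e^{-\eta j}\,\Pb(q).$$
The first inequality is the arithmetic--geometric mean inequality. The second holds because $e^{x^2/2}\Pb(x)$ is decreasing. So the expected time that $\Lambda$ spends in $[j,\infty)$ during $[(\ell-r)^+,\ell+1]$ is at most $(1+r)e^{-\eta j}\Pb(q)$.

Let $\tau$ be the first time $v\ge(\ell-r)^+$ with $\Lambda_v\ge j$. By the strong Markov property, given $\tau\le\ell$, we have $\Lambda_{\tau+u}\ge j$ with probability at least $\Pb(\eta_1/2)$ for each $u\in[0,1]$. The same expected time is thus at least $\Pb(\eta_1/2)\,\QQ(\tau\le\ell)$. The event in ii) implies $\tau\le\ell$, and the result follows.

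\subsection*{Proof of Lemma \ref{l4}}

The function $k$ is smooth for $u>0$, and $\psi(v-n)$ vanishes when $n+3-v\le1$. So $h$ is smooth. Its first term makes it positive.

\begin{enumerate}
\item {\bf Proof of $(P_1)$.} Each term of $h$ is the product of $e^{\rho x}$ and a nonnegative function that is nondecreasing in $x$.

\item {\bf Proof of $(P_2)$.} The operator $\partial_v+\frac12\partial_x^2$ annihilates the first term of $h$. Since $\partial_uk=\frac12\partial_x^2k$,
$$\partial_vh+\tfrac12\partial_x^2h=\sum_n\psi'(v-n)\,k(n+3-v,x-b_n)\le0 .$$

\item {\bf Proof of $(P_3)$.} For $u\ge1$ and $x\ge-2$, we have $k(u,x)\ge\Phi(x/\sqrt u)\ge\Phi(-2)$. Apply this to the term of index $n$, for which $\psi(v-n)=1$.

\item {\bf Proof of $(P_4)$.} Let $u=n+3$. For large $t$ we have $b_n/u\ge3\eta_0/4\ge\rho+\eta_0/4$. Hence
$$k(u,-b_n)=\int_0^\infty\frac{e^{\rho x}}{\sqrt u}\,\varphi\Big(\frac{b_n+x}{\sqrt u}\Big)dx
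\le\frac{\varphi(b_n/\sqrt u)}{\sqrt u\,(b_n/u-\rho)}\le\frac{4\,\varphi(b_n/\sqrt u)}{\eta_0\sqrt n}.$$
Moreover $b_n^2/u\ge q_n^2-3\eta_1^2$ and $q_n\le\eta_1\sqrt n$. As $q_n\ge1$,
$$k(n+3,-b_n)\le C\,\frac{\varphi(q_n)}{q_n}\le C\,\Pb(q_n).$$
Summing over $n$ gives $(P_4)$.
\end{enumerate}

\end{document}
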